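\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ex}{\mathbb{E}}

\title{\bf A second-moment proof of the error bound for transfer learning under the latent space model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transfer learning uses related source networks to estimate the latent variables of a target network. Fang, Qin and Fan (2025) proposed a two-stage estimator for this task and showed that its Frobenius error stays bounded as the network grows. The usual argument for a bound of this order needs a sharp estimate of the spectral norm of a random matrix. In this paper, we prove their theorem without such an estimate. We factor the error in the logit matrix through the midpoint of two parameter values, which reduces the probabilistic work to one variance calculation and Markov's inequality. The proof is self-contained, keeps the full range of the tuning parameter, and dispenses with several of the original conditions. The error bound for the first stage follows from the same argument.
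\end{abstract}

\noindent{\it Keywords:} Latent space model; Transfer learning; Second moment

\section{Introduction}

Latent space models describe a network by assigning a low-dimensional vector to each node \citep{hoff}. Likelihood methods for these models have been studied for single networks \citep[see, e.g.,][]{ma,li,tian}, multilayer networks \citep{zhang}, and partially observed networks \citep{dalavai}. When one network is of primary interest, \citet{fang} proposed to pool the source networks first and then to correct the pooled latent variables on the target under a nuclear norm penalty. Their main theorem states that, for a target with $n$ nodes, the corrected latent matrix is within a constant Frobenius distance of the truth, up to rotation, with probability at least $1-n^{-C_0}$.

Their proof is deferred to supplementary material that we have not seen. We therefore take as our benchmark the shortest argument we know, which follows the approach of \citet{ma} and \citet{zhang}. It bounds the error in the logit matrix using strong convexity, low rank, and the spectral norm of the noise matrix $E$. It then removes the degree parameters by double centering, and passes from Gram matrices to their factors by Lemma 5.4 of \citet{tu}. The resulting error is of order $1+\|E\|/\sqrt n$. This argument thus rests on the sharp estimate $\|E\|=O(\sqrt n)$, and cannot afford even a logarithmic loss. That estimate is a theorem in its own right, commonly proved by discretizing the sphere and applying exponential tail inequalities \citep[see, e.g.,][]{lei}.

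In this paper, we give a proof that needs no result from random matrix theory. We write the difference of two logit matrices exactly as $XV^\top+VX^\top$, where $X$ holds the parameter errors and $V$ holds the midpoint of the two latent matrices. The noise then enters through the product $EV$, and $V$ is within $O(1+\|X\|_F)$ of a nonrandom matrix $W$. A variance calculation controls $EW$. The remainder is absorbed by the curvature of the likelihood as soon as $\|E\|=o(n)$, and the same calculation supplies this crude bound.

The ingredients have precedents. Squaring a random matrix so that its Frobenius norm becomes informative is the device of \citet{rohe}, also used by \citet{sussman}. Low-order moment bounds play a similar role in factor models \citep{bai,chen}. Factoring a difference of squares through the sum and the difference is classical \citep{powers}. The latent part of our Lemma \ref{lem1} is the inequality of \citet{tu} with a weaker constant; see also \citet{ge}. What we add is a way of combining these ideas that reaches the constant error bound in one step.

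The resulting proof has three advantages. First, it uses only the singular value decomposition, Taylor's theorem, elementary norm inequalities and Markov's inequality. There is no covering argument or exponential inequality. Second, one identity handles the degree parameters, the latent variables and the noise term, so the rank bound, the double centering and the final passage from Gram matrices to factors are not separate steps. Third, one proposition gives the theorems for both stages of the estimator, each in a few lines.

\section{Models and notations}

For matrices, let $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$ be the spectral, Frobenius, nuclear and entrywise maximum norms, and let $\langle B,B'\rangle=\tr(B^\top B')$. For $Y,Z\in\mathbb R^{n\times k}$, put
\[
d(Y,Z)=\min_{O^\top O=I_k}\|Y-ZO\|_F,\qquad s(Z)=\min_{\|x\|_2=1}\|Zx\|_2 .
\]
The distance $d$ satisfies the triangle inequality, and $|s(Y)-s(Z)|\le d(Y,Z)$. Rotating a matrix means multiplying it on the right by a $k\times k$ orthogonal matrix. The function $\sigma(x)=1/(1+e^{-x})$ acts on matrices entrywise.

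For degree parameters $\alpha\in\mathbb R^n$ and latent variables $Z\in\mathbb R^{n\times k}$, the logit matrix is $\Theta(\alpha,Z)=\alpha1_n^\top+1_n\alpha^\top+ZZ^\top$. A symmetric adjacency matrix $A$ with zero diagonal follows the latent space model with parameters $(\alpha^*,Z^*)$ if
\begin{equation}\label{model}
A_{ij}\sim\text{Bernoulli}\{\sigma(\Theta_{ij}(\alpha^*,Z^*))\}\quad\text{independently for } i<j .
\end{equation}
As in \citet{fang}, the negative log-likelihood includes the diagonal:
\[
\ell(\alpha,Z)=\sum_{i,j=1}^n\big\{\log(1+e^{\Theta_{ij}})-A_{ij}\Theta_{ij}\big\},\qquad \Theta=\Theta(\alpha,Z).
\]
We write $\mathcal P_n(M)=\{(\alpha,Z):1_n^\top Z=0,\ \|\Theta(\alpha,Z)\|_{\max}\le M\}$. On this set,
\begin{equation}\label{size}
\|Z\|_F^2=\tr\Theta-n^{-1}1_n^\top\Theta1_n\le 2Mn .
\end{equation}

The target network has $n$ nodes, follows (\ref{model}) with parameters $(\alpha^{t*},Z^{t*})$, and has loss $\ell^t$. The transferable source networks are indexed by $l\in\mathcal A$. Source $l$ follows the same type of model on $N_l$ nodes, of which the first $n$ are the target nodes, and has loss $\ell^{s_l}$.

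\section{Error bounds for transfer learning}

We first recall the estimator of \citet{fang}, and then state the results. Complete proofs follow in the supplementary material at the end of this paper.

\subsection{Two-stage estimator}

\textbf{Transferring stage.} The source networks are fitted with latent matrices $Z^{s_l}=(U_0^\top,U_l^\top)^\top$ that share the block $U_0\in\mathbb R^{n\times k}$. The estimator $(\hat U_0,\{\hat\alpha^{s_l},\hat U_l\}_{l\in\mathcal A})$ minimizes $\sum_{l\in\mathcal A}\ell^{s_l}(\alpha^{s_l},Z^{s_l})$ over the set $\mathcal F_2$ on which $U_0$ and all $U_l$ have zero column sums and $\|\Theta(\alpha^{s_l},Z^{s_l})\|_{\max}<M_1$ for all $l$. Here $M_1$ is a constant. The shared block of the minimizer of the expected loss is denoted by $U_0^*$.

\medskip\noindent
\textbf{Debiasing stage.} Let $U_0$ be a given matrix with $1_n^\top U_0=0$, in practice $\hat U_0$. Set
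\[
\Delta^*=Z^{t*}-U_0^*,\qquad \delta^*=\|\Delta^*\|_*,\qquad \xi=\min_{O^\top O=I_k}\|U_0-U_0^*O\|_* .
\]
For positive constants $M$ and $C_d$, the parameter space is
\[
\mathcal F_1(U_0)=\{(\alpha,\Delta):(\alpha,U_0+\Delta)\in\mathcal P_n(M),\ \|\Delta\|_*\le\delta^*+\xi+C_d\sqrt n\}.
\]
Given a tuning parameter $\lambda\ge0$, let $(\hat\alpha^t,\hat\Delta)$ be any minimizer over $\mathcal F_1(U_0)$ of
\begin{equation}\label{objective}
\ell^t(\alpha,U_0+\Delta)+\lambda\|\Delta\|_* .
\end{equation}
The final estimator is $\hat Z^t=U_0+\hat\Delta$.

\subsection{Theoretical result}

Both stages are covered by the following statement about a single network.

\begin{proposition}\label{prop}
Let $M,\nu,b>0$, and let $A$ follow (\ref{model}) with $s(Z^*)\ge\sqrt{\nu n}-b$. There is a constant $C$, depending only on $M,\nu,b$, such that with probability at least $1-n^{-1/2}$ the following holds for all $(\alpha^*,Z),(\beta,Y)\in\mathcal P_n(M)$:
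\[
d(Z,Z^*)\le b\ \text{ and }\ \ell(\beta,Y)\le\ell(\alpha^*,Z)+bn
\quad\Longrightarrow\quad d(Y,Z^*)\le C .
\]
\end{proposition}

Proposition \ref{prop} says that a fit is accurate whenever its loss exceeds that of a point near the truth by at most $O(n)$. This slack accommodates the penalty in (\ref{objective}). To apply the proposition, we list the conditions of \citet{fang}.
\begin{itemize}
\item[(C0)] $\delta^*=O(1)$ and $k=O(1)$.
\item[(C1)] $\xi=O(1)$, and $\|U_0U_0^\top-U_0^*U_0^{*\top}\|_F\le c_\zeta\sqrt n$ for a constant $c_\zeta$.
\item[(C2)] The eigenvalues of $n^{-1}U_0^{*\top}U_0^*$ lie in $(\nu_1,\nu_2)$ for constants $0<\nu_1<\nu_2$, and $C_d<\sqrt{\nu_1}$.
\item[(C3)] $(\alpha^{t*},\Delta^*)\in\mathcal F_1(U_0)$.
\end{itemize}
Conditions (C0), (C1) and (C3) provide a feasible point near the truth, and Condition (C2) keeps the latent matrix away from lower rank. The next result is Theorem 1 of \citet{fang}, with the explicit exponent $C_0=1/2$.

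\begin{theorem}\label{thm1}
Under Conditions (C0)--(C3), let $0\le\lambda\le C_1n$ for a constant $C_1$. There is a constant $\tilde C$ such that, with probability at least $1-n^{-1/2}$,
\[
\min_{O^\top O=I_k}\|\hat Z^t-Z^{t*}O\|_F\le\tilde C .
\]
\end{theorem}

The proof does not use the second half of (C1), the upper bound $\nu_2$, or the restriction $C_d<\sqrt{\nu_1}$. Moreover, the exceptional event depends on neither $U_0$ nor $\lambda$. Both may therefore be chosen using the target network, provided that the stated bounds hold.

We next turn to the transferring stage, for which one more condition is imposed.
\begin{itemize}
\item[(C4)] The true source parameters $(U_0^*,\{\alpha^{s_l*},U_l^*\}_{l\in\mathcal A})$ lie in $\mathcal F_2$.
\end{itemize}

\begin{theorem}\label{thm2}
Suppose that each source $l\in\mathcal A$ follows (\ref{model}) with parameters $\alpha^{s_l*}$ and $Z^{s_l*}=(U_0^{*\top},U_l^{*\top})^\top$, and that $N_l\le Kn$ for a constant $K$. Under Conditions (C2) and (C4), there are constants $c_\zeta$ and $\tilde C_1$ such that, with probability at least $1-\sum_{l\in\mathcal A}N_l^{-1/2}$,
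\[
\|\hat U_0\hat U_0^\top-U_0^*U_0^{*\top}\|_F\le c_\zeta\sqrt n
\quad\text{and}\quad
\min_{O^\top O=I_k}\|\hat U_0-U_0^*O\|_*^2\le\tilde C_1 .
\]
\end{theorem}

Theorem \ref{thm2} verifies Condition (C1) for $U_0=\hat U_0$. It recovers Theorem 2 of \citet{fang}, with only the first of the three terms in their failure probability.

\section{Conclusion}

We have derived the error bounds for both stages of the transfer estimator from one matrix identity and one variance calculation. The simplification comes from the fact that the noise has to be controlled sharply only on the $k+1$ fixed columns of $(1_n,Z^*)$. A crude bound suffices in all other directions.

Two questions are left open here. First, Proposition \ref{prop} applies equally to the likelihood estimator over $\mathcal P_n(M)$ that uses the target alone. Theorem \ref{thm1} thus shows that transfer preserves the single-network rate, and does not quantify the gain from the sources, a problem raised by \citet{fang}. Second, we have kept $M$ fixed, as they do. It would be useful to know how far second moments suffice for sparse networks.

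\appendix
\renewcommand{\thesubsection}{S.\arabic{subsection}}
\section*{Supplementary material}
\setcounter{subsection}{0}

\subsection{Two lemmas}

\begin{lemma}\label{lem1}
Let $\alpha,\beta\in\mathbb R^n$. Let $Y,Z\in\mathbb R^{n\times k}$ have zero column sums, with $Z^\top Y$ symmetric and positive semidefinite. Define the $n\times(k+1)$ matrices
\[
X=(\beta-\alpha,\ Y-Z),\qquad V=\big(1_n,\ (Y+Z)/2\big).
\]
Then $D=\Theta(\beta,Y)-\Theta(\alpha,Z)$ satisfies
\[
D=XV^\top+VX^\top,\qquad \|D\|_F^2\ge2\min\{n,\ s(Z)^2/4\}\,\|X\|_F^2 .
\]
\end{lemma}

\begin{proof}
The identity follows by multiplying out, and it gives
\[
\|D\|_F^2=2\tr(XV^\top VX^\top)+2\tr\{(V^\top X)^2\}.
\]
The matrix $V^\top V$ is block diagonal, with blocks $n$ and $(Y^\top Y+2Z^\top Y+Z^\top Z)/4\succeq Z^\top Z/4$. So the first term is at least the claimed bound. Since $1_n^\top(Y-Z)=0$, the matrix $V^\top X$ is block triangular. Its diagonal blocks $1_n^\top(\beta-\alpha)$ and $(Y^\top Y-Z^\top Z)/2$ are symmetric, so the second term is nonnegative.
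\end{proof}

\begin{lemma}\label{lem2}
Let $A$ follow (\ref{model}), let $E=A-\Ex A$, and let $W\neq0$ be a nonrandom matrix with $n$ rows. With probability at least $1-n^{-1/2}$,
\[
\|EW\|_F^2\le2n\|W\|_F^2\quad\text{and}\quad\|E\|^2\le2n^{7/4}.
\]
\end{lemma}

\begin{proof}
Let $G$ be $E^2$ with its diagonal set to zero. The diagonal entries of $E^2$ lie in $[0,n]$, so
\[
\|EW\|_F^2\le n\|W\|_F^2+\langle G,WW^\top\rangle,\qquad \|E\|^2\le n+\|G\|_F .
\]
For $i<j$, the entry $G_{ij}=\sum_{m\ne i,j}E_{im}E_{mj}$ is a sum over the two-edge paths joining $i$ and $j$. Given two different undirected two-edge paths, some edge lies in only one of them, so the product of their terms has mean zero. Hence the $G_{ij}$, $i<j$, are orthogonal in $L^2$, and $\Ex G_{ij}^2\le n/16$ because each edge has variance at most $1/4$. It follows that
\[
\Ex\langle G,WW^\top\rangle^2=4\sum_{i<j}(WW^\top)_{ij}^2\,\Ex G_{ij}^2\le\frac n8\|W\|_F^4,
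\qquad \Ex\|G\|_F^2\le\frac{n^3}{16}.
\]
By Markov's inequality, $\langle G,WW^\top\rangle\le n\|W\|_F^2$ and $\|G\|_F\le n^{7/4}$ outside an event of probability at most $1/(8n)+1/(16\sqrt n)\le n^{-1/2}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}

Below, $c$ and $C$ denote positive constants that depend only on $M,\nu,b$, and $C$ may change from one occurrence to the next. Work on the event of Lemma \ref{lem2} with $W=(1_n,Z^*)$, and let $(\alpha^*,Z)$ and $(\beta,Y)$ satisfy the hypotheses. By (\ref{size}) and $d(Z,Z^*)\le b$, the matrices $Y$, $Z$ and $Z^*$ have Frobenius norm at most $C\sqrt n$. This proves the claim for bounded $n$. We may therefore take $n$ large, so that $s(Z)\ge\sqrt{\nu n}-2b\ge\sqrt{\nu n}/2$.

Rotating $Z$ or $Y$ affects neither the hypotheses nor the conclusion. Rotate $Z$ so that $\|Z-Z^*\|_F\le b$. Then, using the singular value decomposition of $Z^\top Y$, rotate $Y$ so that $Z^\top Y$ is symmetric and positive semidefinite. Take $X,V,D$ from Lemma \ref{lem1} with $\alpha=\alpha^*$, and put
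\[
r=\|X\|_F,\qquad R=A-\sigma(\Theta(\alpha^*,Z)).
\]
On $[-M,M]$, the second derivative of $\log(1+e^x)$ is at least $\sigma'(M)$. Taylor's theorem, Lemma \ref{lem1} and $\langle R,D\rangle=2\langle RV,X\rangle$ give
\begin{equation}\label{basic}
bn\ \ge\ \ell(\beta,Y)-\ell(\alpha^*,Z)\ \ge\ \frac{\sigma'(M)}2\|D\|_F^2-\langle R,D\rangle\ \ge\ cnr^2-2r\|RV\|_F .
\end{equation}
The diagonal entries of $R-E$ are bounded by one in absolute value, and $\sigma$ is $1$-Lipschitz, so
\[
\|R-E\|_F\le\sqrt n+\|ZZ^\top-Z^*Z^{*\top}\|_F\le\sqrt n+b(\|Z\|_F+\|Z^*\|_F)\le C\sqrt n .
\]
Also $\|V\|_F,\|W\|_F\le C\sqrt n$ and $\|V-W\|_F\le b+r/2$. Lemma \ref{lem2} now yields
\[
\|RV\|_F\le\|R-E\|_F\|V\|_F+\|EW\|_F+\|E\|\,\|V-W\|_F\le Cn+n^{7/8}r .
\]
Substituting in (\ref{basic}) and dividing by $n$, we obtain
\[
(c-2n^{-1/8})\,r^2\le b+Cr .
\]
For large $n$ this forces $r\le C$, and hence $d(Y,Z^*)\le r+b\le C$. \qed

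\subsection{Proof of Theorem \ref{thm1}}

By (C0) and (C1), we can fix a positive constant $b\ge(2+C_1)(\delta^*+\xi)$. Put $Z=U_0+\Delta^*$. Both $(\alpha^{t*},Z)$ and $(\hat\alpha^t,\hat Z^t)$ lie in $\mathcal P_n(M)$, the former by (C3). Condition (C2) gives $s(Z^{t*})\ge\sqrt{\nu_1n}-\delta^*$, and
\[
d(Z,Z^{t*})\le d(Z,U_0)+d(U_0,U_0^*)+d(U_0^*,Z^{t*})\le2\delta^*+\xi\le b .
\]
Comparing (\ref{objective}) at its minimizer and at $(\alpha^{t*},\Delta^*)$ gives
\[
\ell^t(\hat\alpha^t,\hat Z^t)\le\ell^t(\alpha^{t*},Z)+\lambda\delta^*\le\ell^t(\alpha^{t*},Z)+bn .
\]
Proposition \ref{prop} with $\nu=\nu_1$ completes the proof. \qed

\medskip\noindent
{\it Remark.} Condition (C3) may also be read as saying that $(\alpha^{t*},Z^{t*})\in\mathcal P_n(M)$. The same proof then applies with $Z=Z^{t*}O$, where $O$ attains $\xi$. Indeed, $\|Z-U_0\|_*\le\delta^*+\xi$, so $(\alpha^{t*},Z-U_0)$ is feasible and its penalty is at most $bn$.

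\subsection{Proof of Theorem \ref{thm2}}

Since $s(Z^{s_l*})\ge s(U_0^*)\ge\sqrt{\nu_1N_l/K}$, Proposition \ref{prop} applies to each source with $M=M_1$, $\nu=\nu_1/K$, $b=1$ and $Z=Z^{s_l*}$. Its conclusion holds for all sources at once with probability at least $1-\sum_{l\in\mathcal A}N_l^{-1/2}$. By (C4), the total loss at the estimator is at most the total loss at the truth. The same inequality must then hold for at least one source $l$, and for that source
\[
d(\hat U_0,U_0^*)\le d\big((\hat U_0^\top,\hat U_l^\top)^\top,Z^{s_l*}\big)\le C .
\]
By (\ref{size}), $\|\hat U_0\|_F^2$ and $\|U_0^*\|_F^2$ are at most $2M_1Kn$. The first claim follows from
\[
\|\hat U_0\hat U_0^\top-U_0^*U_0^{*\top}\|_F\le(\|\hat U_0\|_F+\|U_0^*\|_F)\,d(\hat U_0,U_0^*).
\]
The second follows from $\|B\|_*^2\le k\|B\|_F^2$ for $B\in\mathbb R^{n\times k}$, where $k$ is bounded because $k\nu_1n\le\|U_0^*\|_F^2\le 2M_1Kn$. \qed

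\end{document}
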